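\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\Tc}{T_{\mathrm C}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\tw}{\tilde\omega}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title{\bf Exact False Alarm Asymptotics of the CUSUM Procedure for Mutually Exciting Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the false alarm behavior of the CUSUM procedure of Wang, Xie, Xie, Cuozzo and Mak for Hawkes networks. Those authors showed that, at threshold $b$, the expected number of events before a false alarm is at least $(1/2-o(1))e^b$. We prove that it is asymptotic to $e^b/(\chi\nu)$, and we give formulas for the constants $\chi,\nu\in(0,1]$. The false alarm time is asymptotically exponential, with convergence of all moments. The result covers stable networks of any size, monitored continuously or on a grid. The kernels need only a bounded, decreasing, integrable envelope, so their mean may be infinite. The main step is a renewal theorem for the log-likelihood ratio, proved by inserting a sparse set of extra events. We also show that the best universal constant in the lower bound is $1$, and we prove the bound on the detection delay that those authors conjectured.
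\end{abstract}

\section{Introduction}

Hawkes processes \citep{hawkes} describe streams of events in which each event raises the rate of later ones. They are used for earthquakes, neural spike trains and activity on social networks. The influence of an event can last a long time: aftershock rates, for example, are usually modeled by a slowly decaying power law.

A sequential detector watches such a stream and raises an alarm when a statistic exceeds a threshold $b$. To choose $b$, one must know how long the detector runs when nothing changes. For i.i.d.\ data this is classical. The run length of the CUSUM procedure of \citet{page} is asymptotically exponential, with mean $e^b/(I\nu^2)$, where $I$ is the Kullback--Leibler divergence and $\nu$ is an overshoot constant \citep{siegmund,pt}. The proofs use the fact that the statistic is a reflected random walk. For Hawkes data, each candidate change-point has its own log-likelihood ratio, whose increments depend on the entire past.

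Less is known in this setting. In \citet{wang}, a CUSUM procedure for Hawkes networks was introduced, and the expected number of events before a false alarm was bounded below by $(1/2-o(1))e^b$ (Theorem B.1 there). A first-order bound on the delay was conjectured (Remark B.1), with an argument outlined for one node and a kernel of bounded support. In \citet{li} and \citet{zhang}, run length approximations were derived for sliding-window statistics. In \citet{zhou}, a lower bound was obtained for a score-based procedure. Exact optimality of CUSUM was proved in \citet{elkaroui} for a different change, which multiplies the whole intensity by a constant, and sharp run length asymptotics for hidden Markov models were given in \citet{fuh}. Renewal theorems for dependent increments are available under mixing or Markov recurrence conditions \citep{berbee,alsmeyer}. Regeneration times for a one-dimensional Hawkes process whose kernel has a finite mean were constructed in \citet{graham}. They apply to functionals of a window of fixed length, whereas our likelihood ratio has unbounded memory. We know of no matching upper bound or limit law for the run length of the procedure of \citet{wang}.

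In this paper we obtain the exact asymptotics of its average run length (ARL), together with the limit law (Theorem~\ref{thm:main}). We assume no moment of the kernels. Two further results complete the picture. The first is a lower bound for every threshold, with the best possible constant. The second is the conjectured bound on the expected detection delay (EDD), with first-order minimax optimality for kernels such as the exponential one.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} defines the procedure and the constants and states the results. Section~\ref{sec:conc} discusses their limits. All proofs are in the supplementary material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network Point Processes}

A configuration $\omega$ is a locally finite set of events $(t,i)$ with distinct times $t\in\mathbb R$ and nodes $i\in[D]=\{1,\dots,D\}$. We write $\omega^i$ for the counting measure of the times on node $i$, and also $\omega$ for $\sum_i\omega^i$. The pre-change ($r=0$) and post-change ($r=1$) intensities are
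\[
\lambda^r_i(t;\omega)=\mu_i+\sum_{(s,j)\in\omega,\ s<t}h^r_{ij}(t-s),\qquad h^r_{ij}\ge0 .
\]
The model of \citet{wang} has $h^r_{ij}=\alpha_{ij,r}\varphi_{ij}$; we allow the shapes to change as well. Let $A_r=(\int_0^\infty h^r_{ij})_{i,j}$. We assume throughout:
\begin{itemize}
\item[(A1)] The $\mu_i$ are positive constants, and $A_0,A_1$ have spectral radius less than one.
\item[(A2)] There is a nonincreasing integrable $\phi:[0,\infty)\to[0,\infty)$ with $\sum_i(h^0_{ij}+h^1_{ij})\le\phi$ for all $j$.
\item[(A3)] For some $i_*,j_*$, the kernels $h^0_{i_*j_*}$ and $h^1_{i_*j_*}$ differ on a set of positive measure.
\end{itemize}
Condition (A2) admits exponential and truncated kernels, all power laws $(1+t)^{-1-\epsilon}$, and tails like $1/(t\log^2t)$. Either process may be Poisson. Put
\[
\bar\phi(t)=\int_t^\infty\phi,\qquad\psi=\phi+\bar\phi,\qquad Y_\omega(t)=\sum_{s\in\omega,\ s<t}\phi(t-s).
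\]
A \emph{history} $\eta$ is a configuration on $(-\infty,0]$, and its size is $\|\eta\|=\sup_{u\ge0}\eta[-u,0]/(1+u)$. We write $\omega^{[t]}$ for the history obtained by restricting $\omega$ to $(-\infty,t]$ and moving $t$ to the origin. Integrating over the level sets of $\phi$ shows that, for $t>0$,
\begin{equation}\label{eq:layer}
\eta[-u,0]\le v+v'u\ \text{ for all }u\ge0\quad\Longrightarrow\quad Y_\eta(t)\le v\phi(t)+v'\bar\phi(t).
\end{equation}
In particular, the \emph{input} $g^\eta_i(t)=\lambda^0_i(t;\eta)-\mu_i$ of a history is at most $\|\eta\|\psi(t)$.

\subsection{Clusters and Palm Distribution}

We use the cluster representation of \citet{ho}. Immigrants arrive at each node $i$ as independent Poisson processes, with bounded intensities $f_i(t)$. Each event $(s,j)$ independently has Poisson offspring on node $i$ with intensity $h^r_{ij}(\cdot-s)$. The resulting \emph{cluster process} has conditional intensities $\lambda^r_i$, with $f_i$ in place of $\mu_i$. Superposing independent cluster processes adds their immigrant intensities.

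Let $\tw_r$ be the cluster process with $f_i=\mu_i$ on all of $\mathbb R$. It is stationary with mean rate $\bar\lambda_r=\mathbf 1^T(\mathrm{Id}-A_r)^{-1}\mu$. The underlying Poisson process of clusters is mixing, so the ergodic theorem applies to its functionals. Let $\omega_r\subset\tw_r$ consist of the clusters whose immigrants arrive after time $0$. This is the Hawkes process started empty.

Let $\P^\circ$ be the Palm distribution of $\tw_0$, that is, its law seen from a typical event. We need the following facts \citep[Chapter 1]{bb}. For bounded measurable $F$, the average $t^{-1}\sum_{s\in\tw_0\cap(0,t]}F(\tw_0^{[s]})$ has mean $\bar\lambda_0\E^\circ F(\eta)$ and converges to it almost surely. Here $\eta$ is the history at the origin, whose size is almost surely finite. The law $\P^\circ$ is invariant under the shift to the next event. Under $\P^\circ$ the process keeps the conditional intensities $\lambda^0_i$ on $(0,\infty)$, and $\sum_i\lambda^0_i(0)$ has the size-biased version of its stationary law.

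\section{Performance of the CUSUM Procedure}\label{sec:main}

\subsection{Problem Set-up}

We observe a configuration $N$ on $(0,\infty)$ with event times $t_1<t_2<\cdots$ and filtration $(\cH_t)$. Put $t_0=0$ and $N_t=N(0,t]$. We allow a known initial history $\eta$, which is empty in \citet{wang}. Without a change, the intensities are $\lambda_{i,\infty}(t)=\lambda^0_i(t;\eta+N)$. After a change at $\tau$, they are $\lambda_{i,\tau}(t)=\lambda^1_i(t;N|_{(\tau,\infty)})$. The corresponding laws are $\P^\eta_\infty$ and $\P^\eta_\tau$, and we omit $\eta$ when it is empty. The law $\P_0$ of $N$ does not depend on $\eta$.

The log-likelihood ratio is $\ell_{t,\tau}=0$ for $t\le\tau$, and otherwise
\[
\ell_{t,\tau}=\sum_i\int_{(\tau,t]}\log\frac{\lambda_{i,\tau}}{\lambda_{i,\infty}}\,dN^i-\sum_i\int_\tau^t(\lambda_{i,\tau}-\lambda_{i,\infty})\,ds .
\]
For each finite stopping time $\tau$, the process $e^{\ell_{t,\tau}}$ is the density of $\P^\eta_\tau$ with respect to $\P^\eta_\infty$ on $\cH_t$ \citep{jacod}. As noted in \citet[Lemma 3.1]{wang}, the definition gives
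\begin{equation}\label{eq:cand}
\ell_{t,\tau}\le\ell_{t,t_k}\qquad\text{for }t_k\le\tau<t_{k+1},\ t\ge\tau ,
\end{equation}
so only the candidates $t_k$ matter.

Fix $\gamma\ge0$. The set of monitored times is $\T=\gamma\mathbb Z$ if $\gamma>0$, and $\T=\mathbb R$ if $\gamma=0$. The CUSUM stopping time is
\[
\Tc=\min_{k\ge0}T_k,\qquad T_k=\inf\{t\in\T:\ t>t_k,\ \ell_{t,t_k}>b\}.
\]
For $\gamma>0$ this is Algorithm 1 of \citet{wang}. Let $\hat k$ be any index with $T_{\hat k}=\Tc$. The number of events up to their estimated change-point is such an index, and their theorem states that
\begin{equation}\label{eq:old}
\E_\infty N_{\Tc}\ge\E_\infty\hat k\ge(1/2-o(1))e^b .
\end{equation}

\subsection{Overshoot and Clustering Constants}

For a configuration $\omega$ and nonnegative functions $f_i,g_i$, define the signed measure
\[
\Lambda[\omega;f,g]=\sum_i\log\frac{\lambda^1_i(t;\omega)+f_i}{\lambda^0_i(t;\omega)+g_i}\,d\omega^i-\sum_i\big(\lambda^1_i(t;\omega)+f_i-\lambda^0_i(t;\omega)-g_i\big)\,dt .
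\]
Thus $\ell_t:=\ell_{t,0}$ satisfies $d\ell=\Lambda[N;0,g^\eta]$. Its stationary counterpart $(S_t)_{t\in\mathbb R}$ is given by $S_0=0$ and $dS=\Lambda[\tw_1;0,0]$. The drift of $S$ is the Kullback--Leibler rate
\[
I=\sum_i\E\Big[\lambda^1_i\log\frac{\lambda^1_i}{\lambda^0_i}-\lambda^1_i+\lambda^0_i\Big],\qquad\lambda^r_i=\lambda^r_i(0;\tw_1).
\]

The first constant accounts for the overshoot of the threshold. Let $\tilde M_t=\sup\{S_s:s\in\T,\ s\le t\}$, write $\Delta\tilde M_s$ for its jumps, and put $q(v)=v-1+e^{-v}$. With $\gamma'=\gamma$ if $\gamma>0$ and $\gamma'=1$ otherwise, define
\begin{equation}\label{eq:nu}
\nu=1-\frac1{\gamma'I}\,\E\sum_{0<s\le\gamma'}q(\Delta\tilde M_s).
\end{equation}
For $\gamma>0$ this equals $(\gamma I)^{-1}\E(1-\sup_{n\ge1}e^{S_{-n\gamma}})^+$.

The second constant accounts for the tendency of neighboring candidates to cross together. Under $\P_0$, with initial history $\eta$, let $Z_j=\lim_{t\to\infty}(\ell_{t,t_j}-\ell_{t,0})$. Define
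\begin{equation}\label{eq:chi}
\chi(\eta)=\E_0\Big(1-\sup_{j\ge1}e^{Z_j}\Big)^+,\qquad\chi=\E^\circ\chi(\eta).
\end{equation}
The proofs show that $0<I<\infty$ and that these limits exist. Neither constant involves $b$, and only $\nu$ depends on $\gamma$.

\subsection{Theoretical Properties}

We begin with a bound that holds for every threshold. It doubles the constant for $\E_\infty N_{\Tc}$ in \eqref{eq:old} and converts events into time. The argument for the event count is of the classical kind in \citet{lorden}.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $b>0$, we have $\bar\lambda_0\,\E_\infty\Tc\ge\E_\infty N_{\Tc}\ge e^b-1$.
\end{theorem}

Our main result replaces these inequalities by exact asymptotics.

\begin{theorem}[ARL and run length distribution]\label{thm:main}
Under {\rm(A1)--(A3)}, we have $\chi,\nu\in(0,1]$. Under $\P_\infty$, as $b\to\infty$, each of
\[
\bar\lambda_0\chi\nu\,e^{-b}\,\Tc,\qquad\chi\nu\,e^{-b}N_{\Tc},\qquad\chi\nu\,e^{-b}\,\hat k
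\]
converges in distribution, and with all moments, to the exponential law of mean one. In particular,
\[
\E_\infty\Tc\sim\frac{e^b}{\bar\lambda_0\chi\nu},\qquad\E_\infty N_{\Tc}\sim\E_\infty\hat k\sim\frac{e^b}{\chi\nu}.
\]
For each $w<\infty$ the same holds under $\P_\infty^\eta$, uniformly over $\|\eta\|\le w$ and over translations of the grid.
\end{theorem}

A large target ARL $\Gamma$ is therefore met, with vanishing relative error, by $b=\log(\bar\lambda_0\chi\nu\Gamma)$. The next result shows that the constant $1$ in Theorem~\ref{thm:lower} cannot be raised. It also shows that a universal bound can underestimate the ARL by an arbitrarily large factor.

\begin{proposition}\label{prop:sharp}
For each $\gamma\ge0$, the supremum of $\chi\nu$ over the models satisfying {\rm(A1)--(A3)} is $1$, and the infimum is $0$.
\end{proposition}

We turn to the delay. The worst-case delay of \citet{lorden} is
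\[
\mathcal D(T)=\sup_{\kappa\ge0}\operatorname{ess\,sup}\E_\kappa[(T-\kappa)^+\mid\cH_\kappa].
\]

\begin{theorem}[EDD]\label{thm:edd}
{\rm(i)} For each $w<\infty$, uniformly over $\kappa$ and over data with $\|N^{[\kappa]}\|\le w$,
\[
\E_\kappa[(\Tc-\kappa)^+\mid\cH_\kappa]\le(1+o(1))\,b/I .
\]
In particular, this holds for every fixed change-point and fixed pre-change data.

{\rm(ii)} Suppose that, for some $L_0$, $\int_{t+L_0}^\infty h^0_{ij}\le\frac12\int_t^\infty h^0_{ij}$ for all $t\ge0$ and all $i,j$. Then
\[
\mathcal D(\Tc)\sim b/I\sim\inf\{\mathcal D(T):\E_\infty T\ge\E_\infty\Tc\}.
\]
\end{theorem}

Exponential kernels and kernels of bounded support satisfy the condition in (ii).

The proof of Theorem~\ref{thm:main} borrows several ideas. The change of measure and localization follow \citet{siegmund} and \citet{sy}. Counting a cluster of exceedances by its last member is familiar from \citet{obrien}, and the passage from conditional probabilities to a Poisson limit from \citet{freedman}. The new ingredient is the renewal theorem, Proposition~\ref{prop:renewal}. We insert about $b^{1/4}$ events at random times. This barely changes the law of the data, yet it spreads the log-likelihood ratio over a range of levels wide enough for the ergodic theorem to apply. Perturbations that are small in total variation were used by \citet{chatterjee} to bound fluctuations from below.

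\section{Conclusion and Discussions}\label{sec:conc}

False alarms of the Hawkes CUSUM procedure occur at the asymptotic rate $\bar\lambda_0\chi\nu e^{-b}$, however slowly the integrable envelope of the kernels decays. The constants are expectations that do not involve the threshold, although we have no closed form for them in general. We do not obtain a rate of convergence, nor the worst-case delay over all histories for heavy-tailed kernels. The results also require the statistic to use the true pre-change kernels. They therefore cover the truncated algorithm of \citet{wang} only when truncation leaves those kernels unchanged.

\begin{thebibliography}{99}\small
\bibitem[Alsmeyer(1994)]{alsmeyer} Alsmeyer, G. (1994). On the Markov renewal theorem. \emph{Stochastic Process. Appl.}, 50:37--56.
\bibitem[Baccelli and Br\'emaud(2003)]{bb} Baccelli, F. and Br\'emaud, P. (2003). \emph{Elements of Queueing Theory}, 2nd edition. Springer.
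\bibitem[Berbee(1979)]{berbee} Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112.
\bibitem[Chatterjee(2019)]{chatterjee} Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, 47:2140--2171.
\bibitem[El Karoui et~al.(2017)]{elkaroui} El Karoui, N., Loisel, S., and Salhi, Y. (2017). Minimax optimality in robust detection of a disorder time in doubly-stochastic Poisson processes. \emph{Ann. Appl. Probab.}, 27:2515--2538.
\bibitem[Freedman(1974)]{freedman} Freedman, D. (1974). The Poisson approximation for dependent events. \emph{Ann. Probab.}, 2:256--269.
\bibitem[Fuh(2004)]{fuh} Fuh, C.-D. (2004). Asymptotic operating characteristics of an optimal change point detection in hidden Markov models. \emph{Ann. Statist.}, 32:2305--2339.
\bibitem[Graham(2019)]{graham} Graham, C. (2019). Regenerative properties of the linear Hawkes process with unbounded memory. arXiv:1905.11053.
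\bibitem[Hawkes(1971)]{hawkes} Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90.
\bibitem[Hawkes and Oakes(1974)]{ho} Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503.
\bibitem[Jacod(1975)]{jacod} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253.
\bibitem[Lai(1998)]{lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44:2917--2929.
\bibitem[Li et~al.(2016)]{li} Li, S., Xie, Y., Farajtabar, M., Verma, A., and Song, L. (2016). Detecting weak changes in dynamic events over networks. arXiv:1603.08981.
\bibitem[Lorden(1971)]{lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908.
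\bibitem[O'Brien(1987)]{obrien} O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. \emph{Ann. Probab.}, 15:281--291.
\bibitem[Page(1954)]{page} Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika}, 41:100--115.
\bibitem[Pollak and Tartakovsky(2006)]{pt} Pollak, M. and Tartakovsky, A. G. (2006). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. arXiv:math/0609780.
\bibitem[Siegmund(1985)]{siegmund} Siegmund, D. (1985). \emph{Sequential Analysis}. Springer.
\bibitem[Siegmund and Yakir(2000)]{sy} Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli}, 6:191--213.
\bibitem[Wang et~al.(2021)]{wang} Wang, H., Xie, L., Xie, Y., Cuozzo, A., and Mak, S. (2021). Sequential change-point detection for mutually exciting point processes. arXiv:2102.05724.
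\bibitem[Zhang et~al.(2022)]{zhang} Zhang, R., Wang, H., and Xie, Y. (2022). Online score statistics for detecting clustered change in network point processes. arXiv:2206.08453.
\bibitem[Zhou et~al.(2026)]{zhou} Zhou, W., Xie, L., and Zhu, S. (2026). Score-based change-point detection and region localization for spatio-temporal point processes. arXiv:2602.04798.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\noindent Throughout, $\|\eta\|\le w$, and $C$ denotes constants depending on the model, $\gamma$ and $w$. The history $\eta$ and a translation of the grid may vary with $b$, so all limits are uniform in both. ``With high probability'' means with probability tending to one as $b\to\infty$.

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:mom}
Consider cluster processes with kernels $h^0$ or $h^1$.

{\rm(a)} If $\tw$ has constant immigrant intensities on $\mathbb R$, then $\E Y_{\tw}(0)^2<\infty$. Moreover, for some $a,c>0$, $\E e^{a\tw(J)}\le e^{c|J|}$ for all intervals $J$.

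{\rm(b)} Let the immigrant intensities of $\zeta$ be at most a bounded function $\Psi$. If $\Psi(t)\to0$ as $t\to\infty$, then $\E Y_\zeta(t)\to0$ and $\E\zeta(0,t]=o(t)$. If $\Psi=0$ on $(-\infty,0)$, then
\[
\E\int_0^K(Y_\zeta+Y_\zeta^2)\,dt\le C\int_0^K(\Psi+\Psi^2)\,dt .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_j$ be the cluster of an immigrant $(0,j)$. The vector $(\log\E e^{a|\mathcal C_j|})_j$ is the limit of the iterates, from $0$, of $x\mapsto a\mathbf 1+A_r^T(e^x-\mathbf 1)$. Choose a positive vector $v$ with $A_r^Tv<v$. For small $\epsilon$, and then small $a$, the map preserves the box $[0,\epsilon v]$. Hence $|\mathcal C_j|$ has an exponential moment.

For $k\le|\mathcal C_j|$ we have $e^{ak}-1\le ake^{a|\mathcal C_j|}$. The exponential formula for Poisson processes then gives
\[
\log\E e^{a\tw(J)}\le|J|\sum_j\mu_j\E\big[a|\mathcal C_j|e^{a|\mathcal C_j|}\big],
\]
and the sum is finite for small $a$.

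For $p=1,2$, the function $k_p=\sum_j\E Y_{\mathcal C_j}^p$ is integrable, because $\int Y_{\mathcal C_j}^p\le|\mathcal C_j|^p\int\phi^p$. Campbell's formulas give $\E Y_\zeta\le\Psi*k_1$ and $\operatorname{Var}Y_\zeta\le\Psi*k_2$. The total conditional intensity of $\zeta$ is at most $D\Psi+Y_\zeta$. The remaining claims follow from dominated convergence and Young's inequality.
\end{proof}

The logarithm is Lipschitz on $[\min_i\mu_i,\infty)$. For $f_i,g_i\le\Psi$, this gives the following inequalities between measures:
\begin{align}
|\Lambda[\omega;f,g]|&\le C(\Psi+Y_\omega)(dt+d\omega),\label{eq:P0}\\
|\Lambda[\omega;f,g]-\Lambda[\omega;f',g']|&\le C\textstyle\sum_i(|f_i-f_i'|+|g_i-g_i'|)(dt+d\omega),\label{eq:P1}\\
|\Lambda[\omega+\zeta;f,g]-\Lambda[\omega;f,g]|&\le C\{Y_\zeta(dt+d\omega)+(\Psi+Y_\omega+Y_\zeta)\,d\zeta\}.\label{eq:P2}
\end{align}
Replacing $d\tw_1$ by its compensator and using Lemma~\ref{lem:mom}(a), we find $\E\int_0^1Y_{\tw_1}(dt+d\tw_1)<\infty$. By \eqref{eq:P0}, $S$ has integrable variation on bounded intervals. So $I=\E S_1$ is finite, and $S_t/t\to I$ almost surely as $|t|\to\infty$.

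\begin{lemma}\label{lem:lln}
Write $\omega=\omega_1$.

{\rm(a)} Almost surely, $|\Lambda[\omega;0,0]-dS|(0,t]=o(t)$ and $\omega(0,t]/t\to\bar\lambda_1$. Consequently $\sup_{\|\eta\|\le w}|\ell_t/t-I|\to0$, $\P_0$-almost surely.

{\rm(b)} Let $\zeta$ be an independent cluster process on $(0,\infty)$. If its immigrant intensities and the deterministic functions $f_i,g_i$ are at most a bounded function $\Psi$, then
\[
\E\,|\Lambda[\omega+\zeta;f,g]-\Lambda[\omega;0,0]|(0,K]\le C\int_0^K(\Psi+\Psi^2)\,dt .
\]
\end{lemma}

\begin{proof}
(a) Put $\tw=\tw_1$ and $\zeta=\tw-\omega$. Let $\zeta^L$ be the set of events of $\tw$ that occur more than $L$ after the immigrant of their cluster. It is jointly stationary with $\tw$, and it decreases to the empty set as $L\to\infty$. For $t>L$,
\[
d\zeta\le d\zeta^L,\qquad Y_\zeta(t)\le Y_{\zeta^L}(t)+\|\tw^{[L]}\|\,\psi(t-L).
\]
Since $\psi(t)\to0$, \eqref{eq:P2} and the ergodic theorem give
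\[
\limsup_{t\to\infty}\frac{|\Lambda[\omega;0,0]-dS|(0,t]+\zeta(0,t]}{t}\le C\,\E\int_0^1\big\{Y_{\zeta^L}(dt+d\tw)+(1+Y_{\tw})\,d\zeta^L\big\}.
\]
The right side tends to zero as $L\to\infty$, by dominated convergence. The last claim follows from \eqref{eq:P1} and $g^\eta_i\le w\psi$.

(b) Use \eqref{eq:P1} and \eqref{eq:P2}, and replace $d\omega$ and $d\zeta$ by their compensators. The process $\omega$ is independent of $\zeta$, and $\E Y_\omega\le C$. The expectation is therefore at most
\[
C\,\E\int_0^K\{(\Psi+Y_\zeta)+(\Psi+Y_\zeta)^2\}\,dt,
\]
and Lemma~\ref{lem:mom}(b) applies.
\end{proof}

The next lemma replaces the usual nonlattice assumption. By (A3), the essential range of $(h^0_{i_*j_*},h^1_{i_*j_*})$ contains a point $(v_0,v_1)$ with $v_0\ne v_1$. The numbers
\[
d_k=\log\frac{\mu_{i_*}+kv_1}{\mu_{i_*}+kv_0},\qquad k\ge0,
\]
are strictly monotone, and $d_{k+1}-d_k\to0$. Put
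\[
H(y)=\log\frac{\lambda^1_{i_*}(y;\tw_1)}{\lambda^0_{i_*}(y;\tw_1)},\qquad Y^+(y)=\sum_{t\in\tw_1,\ t>y}\phi(t-y).
\]

\begin{lemma}\label{lem:support}
For all $k$ and $\epsilon>0$, $\P(|H(0)-d_k|+Y^+(0)<\epsilon)>0$. In particular, $I>0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Take a bounded set $B\subset(0,\infty)$ of positive measure on which $|h^r_{i_*j_*}-v_r|<\delta$ for $r=0,1$. With positive probability, node $j_*$ has exactly $k$ childless immigrants at times in $-B$. This event is independent of all other clusters.

The contribution of those other clusters to $\sum_{t\in\tw_1}\phi(|t|)$ is a Poisson sum of nonnegative terms with finite mean. It is less than $\delta$ with positive probability. Indeed, the terms below a small enough cutoff have total mean less than $\delta/2$, and independently there is no larger term with positive probability.

On the intersection of these events, $Y^+(0)<\delta$ and $|\lambda^r_{i_*}(0)-\mu_{i_*}-kv_r|\le(k+1)\delta$. Now take $\delta$ small. Finally, $d_1\ne0$, so $\P(H(0)\ne0)>0$ and $I>0$.
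\end{proof}

It follows that $\tilde M$ is finite, has stationary integrable increments over steps of length $\gamma'$, and satisfies $\tilde M_t/t\to I$. Hence $\E(\tilde M_{\gamma'}-\tilde M_0)=\gamma'I$. Since $0\le q(v)<v$ for $v>0$, we obtain $0<\nu\le1$.

\begin{lemma}\label{lem:trials}
Let $N$ be a point process on $(0,\infty)$ with $\E e^{aN_t}\le e^{ct}$ for all $t$. Call an integer $s\ge1$ good if $\|N^{[s]}\|\le4c/a$. Let $T$ be a stopping time and $L\ge1$ an integer. Suppose that $\P(T\le s+L\mid\cH_s)\ge p$ whenever $s$ is good. Then
\[
\P(T>(2k+1)L)\le(1-p)^k+e^{-2ckL},\qquad k\ge1 .
\]
\end{lemma}

\begin{proof}
Put $n=2kL$. Outside an event of probability at most $e^{-cn}$, we have $N_n\le2cn/a$. Each bad integer $s$ is the right end of an interval $[s-u,s]$ containing more than $(4c/a)(1+u)$ events and at most $1+u$ integers. Working from right to left, cover the bad integers in $[1,n]$ by disjoint intervals of this kind. Their number is then at most $aN_n/(4c)\le n/2$, so at least $kL$ integers in $[1,n]$ are good.

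Let $s_1$ be the first good integer, and $s_{i+1}$ the first one that is at least $s_i+L$. On the event just described, $s_k\le n$. Successive conditioning gives $\P(s_k<\infty,\ T>s_k+L)\le(1-p)^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $B_k=\{T_k<\infty\}$. Ville's inequality gives, for every initial history,
\begin{equation}\label{eq:ville}
\P^\eta_\infty(B_k\mid\cH_{t_k})\le e^{-b}.
\end{equation}
If $\P_\infty(\Tc=\infty)>0$, both expectations in the theorem are infinite. Otherwise some $B_k$ with $t_k<\Tc$ occurs almost surely. Therefore
\[
1\le e^{-b}\sum_{k\ge0}\P_\infty(t_k<\Tc)\le e^{-b}(1+\E_\infty N_{\Tc}).
\]
Next, let $T=\Tc\wedge t$ and $v_i=\E_\infty N^i(0,T]<\infty$. Taking compensators gives $v\le\mu\,\E_\infty T+A_0v$. Since $(\mathrm{Id}-A_0)^{-1}$ has nonnegative entries, $\mathbf 1^Tv\le\bar\lambda_0\E_\infty T$. Let $t\to\infty$. \qed

\section{Proof of Theorem \ref{thm:main}}

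\subsection{Averaging the Overshoot over Levels}

All paths $X$ below start at zero, are right-continuous, and are absolutely continuous between isolated jumps. For $x\ge0$, put
\[
\sigma_X(x)=\inf\{t\in\T:\ t>0,\ X_t>x\},\qquad G_X(x)=\exp\{x-X_{\sigma_X(x)}\}\in(0,1].
\]
Set $G_X=1$ on negative levels. We drop the subscript when $X=\ell$.

At a first passage time, a path equals its running maximum over the monitored times. Hence
\begin{equation}\label{eq:mono}
G_X(x')\le e^{x'-x}G_X(x),\qquad0\le x\le x'.
\end{equation}
Suppose next that $|X'-X-z|\le\delta$ on an interval $[u,u')$ containing the three times $\sigma_X(x-\delta)$, $\sigma_{X'}(x+z)$ and $\sigma_X(x+\delta)$. These times then occur in the order listed, and the same observation gives
\[
X_{\sigma_X(x-\delta)}+z-\delta\le X'_{\sigma_{X'}(x+z)}\le X_{\sigma_X(x+\delta)}+z+\delta .
\]
Equivalently,
\begin{equation}\label{eq:sand}
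e^{-2\delta}G_X(x+\delta)\le G_{X'}(x+z)\le e^{2\delta}G_X(x-\delta).
\end{equation}

In this subsection and the next we work under $\P_0$, with $N=\omega=\omega_1$. By Lemma~\ref{lem:mom}(a) and a union bound over integer endpoints, with high probability
\begin{equation}\label{eq:count}
\omega(J)\le C(|J|+\log b)\quad\text{for all intervals }J\subset[0,b^2].
\end{equation}
On this event, \eqref{eq:layer} gives $Y_\omega\le C\log b$ on $[0,b^2]$. By \eqref{eq:P0}, every first passage of $\ell$ before time $b^2$ then has overshoot at most $C\log^2b$.

\begin{lemma}\label{lem:restart}
Let $K/\log^2b\to\infty$. Let $\varsigma\in\T$ be a finite stopping time with $\varsigma\le b^2$ with high probability. The filtration may be enlarged by variables independent of $\omega$. Then $X_t=\ell_{\varsigma+t}-\ell_\varsigma$ satisfies, in probability,
\[
\frac{\sigma_X(K)}K\to\frac1I,\qquad\frac1K\int_0^KG_X(x)\,dx\to\nu .
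\]
Here $X$ is monitored on $\T-\varsigma$, the untranslated grid.
\end{lemma}

\begin{proof}
Given the past at $\varsigma$, the measure $dX$ has the law of $\Lambda[\omega_1+\zeta;f,g]$, for a new copy of $\omega_1$. Here $f$ and $g$ are the contributions of the past to the two intensities, and $\zeta$ is an independent cluster process with immigrant intensities $f_i$. By \eqref{eq:layer} and \eqref{eq:count}, with high probability $f_i,g_i\le\Psi:=C(\phi\log b+\psi)$. For fixed $u>0$,
\[
\int_0^{uK}(\Psi+\Psi^2)\,dt=O(\log^2b)+o(K)=o(K).
\]
By Lemma~\ref{lem:lln}, we can therefore couple $X$ with a copy of $S$ so that $|dX-dS|(0,uK]=o_P(K)$.

Let $M$ be the running maximum of $X$ over the monitored times, including $0$. Put $Q_t=\sum_{0<s\le t}q(\Delta M_s)$, and define $\tilde Q_t$ from $\tilde M$ in the same way. We claim that
\begin{equation}\label{eq:contract}
\max\{|M_t-(\tilde M_t-\tilde M_0)|,\ |Q_t-\tilde Q_t|\}\le\tilde M_0+|dX-dS|(0,t].
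\end{equation}
On a grid, suppose the gap $M-X$ is $y$ and the next increment of $X$ is $v$. The new gap is $(y-v)^+$, and $M$ increases by $(y-v)^-$. The same holds for $S$, whose initial gap is $\tilde M_0$. Apply the identity $|x^+-x'^+|+|x^--x'^-|=|x-x'|$ at each step and telescope. This bounds $\sum|\Delta M-\Delta\tilde M|$ by the right side of \eqref{eq:contract}. Since $q$ is $1$-Lipschitz on $[0,\infty)$, the claim follows for $\gamma>0$. For $\gamma=0$, apply this to partitions of $[0,t]$ with mesh tending to zero. Cells without a jump contribute nothing to $Q$ in the limit, because $q(v)\le v^2/2$.

The ergodic theorem and \eqref{eq:nu} give $\tilde M_t/t\to I$ and $\tilde Q_t/t\to I(1-\nu)$. Hence $M_{uK}/K\to uI$ and $Q_{uK}/K\to uI(1-\nu)$ in probability. The first limit, for all $u$, proves the assertion on $\sigma_X$.

The levels crossed by a jump of $M$ of size $v$ contribute $1-e^{-v}$ to $\int G_X$, and $G_X=1$ at all other levels. Thus $\int_0^{M_t}G_X=M_t-Q_t$. Take $t=K/I$ and use $0\le G_X\le1$.
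\end{proof}

\subsection{A Renewal Theorem}

We now remove the averaging over levels.

\begin{proposition}\label{prop:renewal}
Let $n=b/(4I)$. Let $\xi$ and $z$ be $\cH_n$-measurable variables, which may depend on $b$, with $0\le\xi\le C$ and $z=O_P(1)$. Then $\E_0[\xi\,(G(b-z)-\nu)]\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: inserting events.} Let $m=\lfloor b^{1/4}\rfloor$. Let $\pi$ consist of $m$ events on node $i_*$, at times $y_1,\dots,y_m$ that are i.i.d.\ uniform on $(n,2n]$ and independent of $\omega$. Let $\ell'$ and $G'$ be computed from $\omega+\pi$.

The childless immigrants of $\omega$ on node $i_*$ in $(n,2n]$ form a homogeneous Poisson process of fixed positive rate, independent of the other clusters. Adding one to their number changes its law by $O(n^{-1/2})$ in total variation. So the laws of $\omega$ and $\omega+\pi$ differ by $O(m/\sqrt n)=o(1)$. The insertion does not affect $\xi$ or $z$. Hence
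\begin{equation}\label{eq:tv}
\E[\xi G(b-z)]=\E[\xi G'(b-z)]+o(1).
\end{equation}

\emph{Step 2: the effects of the inserted events add up.} Put $\rho=\sigma(b-\sqrt b)$ and $\rho_+=\sigma(b+\sqrt b)$. By Lemma~\ref{lem:lln}(a), $3n\le\rho\le5n$ with high probability. By Lemma~\ref{lem:restart}, $\rho_+-\rho=O_P(\sqrt b)$.

Let $W(y)$ be the change in $\ell_\rho$ caused by inserting the single event $(y,i_*)$, with $\rho$ held fixed. It is $\cH_\rho$-measurable. For $y<\rho$, with intensities computed from $\omega$,
\begin{align}
W(y)={}&\log\frac{\lambda_{i_*,0}(y)}{\lambda_{i_*,\infty}(y)}-\sum_i\int_0^{\rho-y}(h^1_{ii_*}-h^0_{ii_*})\,ds\nonumber\\
&+\sum_{\substack{(t,i)\in\omega\\y<t\le\rho}}\Big[\log\Big(1+\frac{h^1_{ii_*}(t-y)}{\lambda_{i,0}(t)}\Big)-\log\Big(1+\frac{h^0_{ii_*}(t-y)}{\lambda_{i,\infty}(t)}\Big)\Big].\label{eq:W}
\end{align}
Put $\Xi=\sum_jW(y_j)$. When all $m$ events are inserted, the integral terms add exactly. For the terms in the second line we use
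\[
0\le\sum_j\log(1+x_j)-\log\Big(1+\sum_jx_j\Big)\le\sum_{j<k}x_jx_k,\qquad x_j\ge0,
\]
which follows by induction. For the first term we use the Lipschitz bound on the logarithm. On $\{3n\le\rho\le5n\}$ we obtain
\[
|\ell'_\rho-\ell_\rho-\Xi|\le C\sum_{j\ne k}\Big[\phi(|y_j-y_k|)+\sum_{t\in\omega,\ t\le5n}\phi(|t-y_j|)\,\phi(|t-y_k|)\Big].
\]
The right side has mean $O(m^2/n)=o(1)$.

By \eqref{eq:P2}, the total variation of $\ell'-\ell$ on $(0,\infty)$ has mean $O(m)$. Thus $\sup_t|\ell'_t-\ell_t|$ and $\Xi$ are both $O_P(m)$, and $m=o(\sqrt b)$. After time $3n$ we have $Y_\pi\le m\phi(n)\le Cm/n$. By \eqref{eq:P2} and \eqref{eq:count}, the variation of $\ell'-\ell$ on $[\rho,\rho_++1]$ is then $O_P(m\sqrt b/n)=o_P(1)$.

Fix $\delta>0$ and put $x=b-z-\Xi$. With high probability, $|\ell'-\ell-\Xi|\le\delta$ on $[\rho,\rho_++1)$, and this interval contains $\sigma(x\pm\delta)$ and $\sigma_{\ell'}(b-z)$.

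Let $U$ be an independent variable with characteristic function $(1-|s|/R)^+$, where $R$ is so large that $\P(|U|>\delta)\le\delta$. Put $x_\pm=x\pm2\delta+U$. By \eqref{eq:sand} and \eqref{eq:mono}, with probability at least $1-\delta-o(1)$,
\[
e^{-4\delta}G(x_+)\le G'(b-z)\le e^{4\delta}G(x_-).
\]
Since $\delta$ is arbitrary, \eqref{eq:tv} reduces the proposition to showing that, for fixed $\delta$ and $R$,
\begin{equation}\label{eq:goal}
\E[\xi(G(x_\pm)-\nu)]\to0 .
\end{equation}

\emph{Step 3: the law of $x_\pm$ is flat.} Put $a_*=\sum_i\int_0^\infty(h^1_{ii_*}-h^0_{ii_*})$. By \eqref{eq:W}, on $\{\rho\ge3n\}$ and for $y\in(n,2n]$,
\[
|W(y)+a_*-H(y)|\le CY^+(y)+C\{Y_{\tw_1-\omega}(y)+\psi(n)\}.
\]
By Lemma~\ref{lem:mom}(b), the average of the term in braces over $y$ tends to zero in probability.

Choose $k$ with $8\epsilon:=|d_{k+1}-d_k|\le1/R$. By Lemma~\ref{lem:support} and the ergodic theorem, there is $p>0$ such that, with high probability,
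\[
\P\big(|W(y_1)+a_*-d_j|<2\epsilon\mid\omega\big)\ge p\qquad\text{for }j=k,k+1 .
\]
Work on this event. Given $\omega$, the variables $W(y_j)$ are i.i.d., and $4\epsilon\le|W(y_1)-W(y_2)|\le3/(2R)$ with probability at least $p^2$. Since $1-\cos v\ge v^2/4$ for $|v|\le3/2$,
\[
\big|\E[e^{\mathrm is W(y_1)}\mid\omega]\big|^2=\E\big[\cos\big(s(W(y_1)-W(y_2))\big)\mid\omega\big]\le1-4p^2\epsilon^2s^2,\qquad|s|\le R .
\]
Let $\mathfrak f$ be the conditional density of $x_\pm$ given $\omega$. Its Fourier transform vanishes outside $[-R,R]$. Put $K=\log^3b$. For $0\le v\le K$, Plancherel's theorem gives
\[
\|\mathfrak f-\mathfrak f(\cdot-v)\|_2^2\le K^2\int s^2e^{-4p^2\epsilon^2ms^2}\,ds=O(K^2m^{-3/2}).
\]
By Cauchy--Schwarz, the $L^1$ distance between these densities on $[b-m\log b,\ b+m\log b]$ is $O(Km^{-1/4}\sqrt{\log b})=o(1)$. Their expected mass outside this interval is $o(1)$, because $x_\pm-b=O_P(m)$. Both $\xi$ and the function $G$ are bounded and determined by $\omega$. Therefore
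\begin{equation}\label{eq:flat}
\E[\xi G(x_\pm)]=\E\Big[\frac\xi K\int_0^KG(x_\pm+v)\,dv\Big]+o(1).
\end{equation}

\emph{Step 4: averaging.} Enlarge the filtration by $U,y_1,\dots,y_m$. The level $x_\pm$ is then known at time $\rho\vee n$, so
\[
\varsigma=\inf\{t\in\T:\ t\ge\rho\vee n,\ \ell_t>x_\pm\}
\]
is a stopping time. With high probability, $\varsigma=\sigma(x_\pm)\le b^2$ and $0\le\ell_\varsigma-x_\pm\le C\log^2b=o(K)$. We may thus replace $x_\pm$ by $\ell_\varsigma$ in the integral in \eqref{eq:flat}. On the same event, $G(\ell_\varsigma+v)=G_X(v)$ for $v\ge0$, where $X$ is the path in Lemma~\ref{lem:restart}. That lemma proves \eqref{eq:goal}.
\end{proof}

\subsection{The Last Candidate to Cross}

Put $Z_j(t)=\ell_{t,t_j}-\ell_t$. For $t\ge t_j$,
\[
Z_j(t)+\ell_{t_j}=\sum_i\int_{(t_j,t]}\log\frac{\lambda_{i,t_j}}{\lambda_{i,0}}\,dN^i+\sum_i\int_{t_j}^t(\lambda_{i,0}-\lambda_{i,t_j})\,ds .
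\]
The right side does not depend on $\eta$. The differences $\lambda_{i,0}(s)-\lambda_{i,t_j}(s)$ are nonnegative, and their sum is at most $\sum_{k=1}^j\phi(s-t_k)$. Under $\P_0$ we have $N_t=O(t)$, so both integrals converge absolutely. Thus $Z_j(t)$ tends almost surely to a finite limit $Z_j$, uniformly in $\eta$. Moreover,
\begin{equation}\label{eq:V}
Z_j(t)\le V_j:=-\ell_{t_j}+\sum_{k=1}^j\bar\phi(t_j-t_k),\qquad t\ge t_j .
\end{equation}
For every $L$, the last sum is at most $j\bar\phi(L)+\bar\phi(0)N[t_j-L,t_j]$. Since $N_t/t$ converges, the sum is $o(j)$. Lemma~\ref{lem:lln}(a) now gives
\begin{equation}\label{eq:drift}
\limsup_{j\to\infty}\ \sup_{\|\eta\|\le w}V_j/j\le-I/\bar\lambda_1<0\qquad\P_0\text{-a.s.}
\end{equation}
For $t\le t_j$ we have $Z_j(t)=-\ell_t\le Cj(w\psi(0)+j\phi(0))+j\bar\phi(0)$. With \eqref{eq:V}, this bounds $Z_j(t)$ above by a deterministic constant $C_j$, for all $t$. Also $|\ell_{t_j}|\le C_j(1+t_j)$ by \eqref{eq:P0}, so $Z_j$ is tight uniformly in $\eta$.

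Define $\chi_m(\eta)=\E_0(1-\max_{1\le j\le m}e^{Z_j})^+$, which decreases to $\chi(\eta)$. From now on, $R=\lceil b^3\rceil$ and $d=\lceil b^2\rceil$.

\begin{lemma}\label{lem:last}
There are numbers $\epsilon_m=\epsilon_m(w)\to0$ such that, for each fixed $m$, uniformly over $m\le m'\le R$,
\[
\Big|e^b\,\P^\eta_\infty\Big(B_0\setminus\bigcup_{j=1}^{m'}B_j\Big)-\nu\chi_m(\eta)\Big|\le\epsilon_m+o(1).
\]
Also, $e^b\,\P^\eta_\infty(t_d\le T_0<\infty)\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be $\{0,\dots,m\}$ or $\{1,\dots,m\}$. Put
\[
X'_t=\max_{j\in\mathcal J}\ell_{t,t_j},\qquad T=\sigma_{X'}(b),\qquad z=\max_{j\in\mathcal J}Z_j(n),\qquad n=b/(4I).
\]
The time $T$ is finite under $\P_0$. Changing measure at $T$ gives
\[
e^b\,\P^\eta_\infty\Big(\bigcup_{j\in\mathcal J}B_j\Big)=\E_0e^{b-\ell_T}=\E_0\big[e^{X'_T-\ell_T}G_{X'}(b)\big].
\]
The integrand and $e^z$ are bounded by a constant depending on $m$. Fix $\delta>0$. With high probability, $|X'-\ell-z|\le\delta$ on $[n,\infty)$. This interval also contains $T$ and $\sigma(b-z\pm\delta)$, because $\sup_{t\le n}\ell_t=b/4+o_P(b)$. By \eqref{eq:sand}, the integrand then lies between $e^{z-3\delta}G(b-z+\delta)$ and $e^{z+3\delta}G(b-z-\delta)$.

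Apply Proposition~\ref{prop:renewal} with $\xi=e^z$, and let $\delta\to0$. The expectation above equals $\nu\,\E_0\max_{j\in\mathcal J}e^{Z_j}+o(1)$. Since $Z_0=0$, subtracting the results for the two choices of $\mathcal J$ gives
\[
e^b\,\P^\eta_\infty\Big(B_0\setminus\bigcup_{j=1}^mB_j\Big)=\nu\chi_m(\eta)+o(1).
\]

We next bound the effect of the later candidates. On $B_0$,
\[
\P^\eta_\infty(B_j\mid\cH_{T_0})\le e^{-b}+\mathbf 1\{t_j\le T_0\}\,e^{\ell_{T_0}-b+V_j}.
\]
For $t_j>T_0$ this is \eqref{eq:ville}. For $t_j\le T_0$, \eqref{eq:V} gives $\ell_{t,t_j}\le\ell_{T_0}+V_j$ at all monitored times in $[t_j,T_0]$. If candidate $j$ has already crossed, the bound is therefore at least one. Otherwise it follows from Ville's inequality. Summing over $j$, truncating at one, and changing measure at $T_0$, we get
\[
e^b\,\P^\eta_\infty\Big(B_0\cap\bigcup_{m<j\le R}B_j\Big)\le Re^{-b}+\E_0\min\Big\{1,\sum_{j>m}e^{V_j}\Big\}.
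\]
Let $\epsilon_m$ be the supremum of the last term over $\|\eta\|\le w$. It tends to zero by \eqref{eq:drift}.

Finally, $e^b\,\P^\eta_\infty(t_d\le T_0<\infty)\le\P_0(T_0\ge t_d)\to0$ by Lemma~\ref{lem:lln}(a).
\end{proof}

\begin{lemma}
$\chi>0$.
\end{lemma}

\begin{proof}
Let $\mathbf P_j$ be the law obtained by drawing $\eta$ from $\P^\circ$ and then $N$ from $\P^\eta_{t_j}$. Consider the events
\[
E_j=\Big\{\sup_{k>j}\ \lim_{t\to\infty}(\ell_{t,t_k}-\ell_{t,t_j})<0\Big\}.
\]
By \eqref{eq:drift}, the sequence $(Z_k)_{k\ge0}$ has a last maximizer $\mathbf P_0$-almost surely. So $\mathbf P_0(E_j)>0$ for some $j$.

Up to time $t$, the density of $\mathbf P_j$ with respect to $\mathbf P_0$ is $e^{Z_j(t)}$. Fatou's lemma and a monotone class argument give $\mathbf P_j(E)\ge\int_Ee^{Z_j}\,d\mathbf P_0$ for all events $E$. Since $Z_j$ is finite, $\mathbf P_j(E_j)>0$.

By Palm invariance, under $\mathbf P_j$ the process seen from $t_j$ has law $\mathbf P_0$. Hence $\mathbf P_0(E_0)=\mathbf P_j(E_j)>0$, and \eqref{eq:chi} gives $\chi>0$.
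\end{proof}

\subsection{The Exponential Law}

We now work under $\P^\eta_\infty$. Let $\eta_k=(\eta+N)^{[t_k]}$ be the history at the $k$th event.

\begin{lemma}\label{lem:avg}
Uniformly in $\eta$, as $n\to\infty$, we have $t_n/n\to1/\bar\lambda_0$ and $n^{-1}\sum_{k<n}\chi_m(\eta_k)\to\E^\circ\chi_m$ in probability. Moreover,
\[
\lim_{w'\to\infty}\ \limsup_{n\to\infty}\ \sup_{\|\eta\|\le w}\ \frac1n\sum_{k<n}\P^\eta_\infty(\|\eta_k\|>w')=0 .
\]
\end{lemma}

\begin{proof}
The variable $Z_j$ depends on the history only through $\ell_{t_j}$, and $v\mapsto(1-e^v)^+$ is $1$-Lipschitz. By \eqref{eq:P1} and $\E_0t_m<\infty$,
\[
|\chi_m(\eta')-\chi_m(\eta'')|\le C_m\sum_{s\in\eta'\triangle\eta''}\phi(-s).
\]
Write $N=\omega_0+\zeta$ and $\tw_0=\omega_0+\tilde\zeta$. Here $\zeta$ has immigrant intensities $g^\eta_i\le w\psi$, and $\zeta,\tilde\zeta$ are independent of $\omega_0$. By Lemma~\ref{lem:mom}(b), $\E(\zeta+\tilde\zeta)(0,t]=o(t)$, and
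\[
\E\sum_{s\in\omega_0,\ s\le t}\big|\chi_m((\eta+N)^{[s]})-\chi_m(\tw_0^{[s]})\big|\le C_m\int_0^t\E Y_{\eta+\zeta+\tilde\zeta}(s)\,ds=o(t).
\]
Both estimates are uniform in $\eta$. The first two claims therefore follow from the ergodic theorem for $\tw_0$.

For the last claim, embed $N$ in a stationary cluster process $\omega^*$ with immigrant intensities $\mu_i+w\psi(0)$. Then $\|\eta_k\|\le w+\|(\omega^*)^{[t_k]}\|$. The mean rate of events $s\in\omega^*$ with $\|(\omega^*)^{[s]}\|>w'-w$ tends to zero as $w'\to\infty$. Since $t_n\le2n/\bar\lambda_0$ with probability tending to one, the claim follows.
\end{proof}

Fix $x>0$ and put $n_b=\lfloor xe^b/R\rfloor$. For $0\le i<n_b$, let $\mathcal K_i=\{iR,\dots,(i+1)R-1\}$ and $\mathcal G_i=\cH_{t_{iR}}$. Define
\[
F_i=\bigcup_{k\in\mathcal K_i}B_k,\qquad F_i'=\bigcup_{k\in\mathcal K_i}\{T_k<t_{(i+1)R}\}\in\mathcal G_{i+1}.
\]
For $k\in\mathcal K_i$, let $p_k\le e^{-b}$ be the conditional probability, given $\cH_{t_k}$, that $k$ is the last index in $\mathcal K_i$ for which $B_k$ occurs.

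Given $\cH_{t_k}$, the future has law $\P_\infty^{\eta_k}$, with a translated grid. So Lemma~\ref{lem:last} gives
\[
|e^bp_k-\nu\chi_m(\eta_k)|\le\epsilon_m(w')+o(1)
\]
whenever $\|\eta_k\|\le w'$ and $k$ is not among the last $m$ indices of its block. Apply Lemma~\ref{lem:avg}, and let $b$, then $m$, then $w'$ tend to infinity. We obtain
\[
\sum_{k<n_bR}p_k\to x\chi\nu\quad\text{in probability.}
\]
In the same way, \eqref{eq:ville} and the last assertion of Lemma~\ref{lem:last} give
\begin{equation}\label{eq:late}
\sum_{i<n_b}\P^\eta_\infty(F_i\setminus F_i')\le n_bde^{-b}+\sum_{k<n_bR}\P^\eta_\infty(t_{k+d}\le T_k<\infty)\to0 .
\end{equation}

Decomposing $F_i$ by its last index shows that the variables $\sum_{k\in\mathcal K_i}p_k-\P^\eta_\infty(F_i\mid\mathcal G_i)$ are martingale differences. Their sum has variance at most $n_b(Re^{-b})^2\to0$. Together with \eqref{eq:late}, this shows that $\pi_i=\P^\eta_\infty(F_i'\mid\mathcal G_i)$ satisfies $\sum_i\pi_i\to x\chi\nu$ in probability.

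We also have $\pi_i\le Re^{-b}$ and $\sum_i\pi_i\le x$. Thus $\prod_i(1-\pi_i)^{-1}$ is bounded and tends to $e^{x\chi\nu}$ in probability. Successive conditioning gives
\[
\E^\eta_\infty\prod_{i<n_b}\frac{1-\mathbf 1_{F_i'}}{1-\pi_i}=1 .
\]
Hence the probability that no $F'_i$ occurs tends to $e^{-x\chi\nu}$. By \eqref{eq:late}, the same holds for the $F_i$.

If some $F_i'$ occurs, then $\hat k\le N_{\Tc}<n_bR$. If no $F_i$ occurs, then $N_{\Tc}\ge\hat k\ge n_bR$. This proves the limit law for $N_{\Tc}$ and $\hat k$. The law for $\Tc$ follows from $\{N_{\Tc}\ge n\}=\{\Tc\ge t_n\}$ and $t_n/n\to1/\bar\lambda_0$.

\subsection{Convergence of Moments}

Since $N\subset\omega^*$, Lemma~\ref{lem:mom}(a) gives $\E^\eta_\infty e^{aN_t}\le e^{ct}$. At a good integer $s$, in the sense of Lemma~\ref{lem:trials}, the whole history has size at most $w+4c/a$. By \eqref{eq:cand}, $\Tc$ is no later than the alarm of the procedure started at $s$ with that history.

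The limit law just proved is uniform over such histories. For large $b$, Lemma~\ref{lem:trials} therefore applies with $L=\lceil e^b\rceil$ and $p=(1-e^{-\bar\lambda_0\chi\nu})/2$. It gives an exponential tail bound for $e^{-b}\Tc$, uniformly in large $b$. With $x'=ax/(2c)$,
\[
\P^\eta_\infty(N_{\Tc}>xe^b)\le\P^\eta_\infty(\Tc>x'e^b)+e^{-axe^b/2}.
\]
So $e^{-b}N_{\Tc}$ and $e^{-b}\hat k$ have such bounds as well, and all moments converge. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Take $D=1$, $\mu=1$, $h^0(t)=\alpha e^{-t}$ and $h^1=0$, with $0<\alpha<1$. Under $\P_0$ the events form a unit Poisson process, and $Z_j=-\ell_{t_j}$. Under $\P^\circ$ the input is $g^\eta(t)=\beta e^{-t}$, where $\beta=\lambda^0(0)-1+\alpha$. The stationary mean of $\lambda^0(0)$ is $1/(1-\alpha)$, so size-biasing gives, for $x>0$,
\[
\P^\circ(\lambda^0(0)\le x)\le x(1-\alpha),\qquad\P^\circ(\lambda^0(0)>1+x)\le\alpha(1+1/x).
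\]
Thus, in probability, $\beta\to0$ as $\alpha\to0$ and $\beta\to\infty$ as $\alpha\to1$. Since $\ell_{t_1}\le\beta$, we have $\chi\le\E^\circ\min\{1,\beta\}\to0$ as $\alpha\to0$.

Let $\ell^\emptyset$ be the statistic with empty history. The inequality $\log(1+y)\le\sqrt y$ gives
\[
\inf_{j\ge1}\ell_{t_j}\ge\inf_t\ell^\emptyset_t+\beta(1-e^{-t_1})-\sqrt\beta\sum_{j\ge1}e^{-t_j/2}.
\]
By Ville's inequality, $\P_0(\inf_t\ell^\emptyset_t<-x)\le e^{-x}$ for every $\alpha$. So the right side tends to infinity in probability as $\alpha\to1$, and $\chi\to1$.

In this model $dS\le\lambda^0\,dt$. Hence $\nu=1$ when $\gamma=0$. When $\gamma>0$, we have $\Delta\tilde M_\gamma\le\int_0^\gamma\lambda^0\,dt$, and $q(v)\le v^2/2$ gives
\[
1-\nu\le\frac{\gamma\,\E\lambda^0(0;\tw_1)^2}{2I}.
\]
Slowing the model down by a factor $s$ leaves $\chi$ unchanged and replaces $\gamma$ by $\gamma/s$ in this bound. Let $s\to\infty$ and then $\alpha\to1$. \qed

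\section{Proof of Theorem \ref{thm:edd}}

\emph{Upper bounds.} Let $\zeta$ be a cluster process on $(0,\infty)$, independent of $\omega_1$, with immigrant intensities at most $C\psi$. We claim that, for each $\epsilon>0$,
\begin{equation}\label{eq:eddclaim}
\P\big(\Lambda[\omega_1+\zeta;0,g^\eta](0,t]\le(I-\epsilon)t\big)\to0\qquad(t\to\infty).
\end{equation}
The convergence is uniform over $\|\eta\|\le w$. Under the condition in (ii), it is uniform over all finite histories.

The first statement follows from Lemma~\ref{lem:lln}. For the second, put $g=\sum_ig^\eta_i$ and $\beta=\int_0^\infty g$. The condition gives $\int_{kL_0}^\infty g\le2^{-k}\beta$. Cauchy--Schwarz on intervals of length $L_0$ then gives $\int_0^\infty\sqrt g\le C\sqrt\beta$. For $t\ge L_0$,
\[
\Lambda[\omega_1+\zeta;0,g^\eta](0,t]\ge\Lambda[\omega_1+\zeta;0,0](0,t]+\beta/2-\Upsilon,\qquad\Upsilon=C\int_0^\infty\sqrt g\,d(\omega_1+\zeta).
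\]
The process $\omega_1+\zeta$ has bounded mean intensity, so $\E\Upsilon\le C\sqrt\beta$. By Markov's inequality, $\P(\Upsilon>\beta/2+\epsilon t/2)\le C(\epsilon t)^{-1/2}$ for every $\beta$. This reduces the second statement to the first, with $\eta$ empty.

Condition on $\cH_\kappa$ and move $\kappa$ to the origin. By \eqref{eq:cand} and \eqref{eq:eddclaim} with $\zeta=0$, the probability that the delay exceeds $(1+\epsilon)b/I$ tends to zero, with the required uniformity.

Next apply Lemma~\ref{lem:trials} to the post-change events. Given the past at a good integer $s$, the variable $\ell_{s+t,s}$ has the form in \eqref{eq:eddclaim}. The history there is the whole past at $s$, which in case (i) has size at most $w+4c/a$. So for large $b$ the lemma applies with $L=\lceil2b/I\rceil$ and $p=1/2$. The delay divided by $b$ is therefore uniformly integrable. This proves (i), and also $\mathcal D(\Tc)\le(1+o(1))b/I$ in case (ii).

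\emph{Lower bound.} We combine the change of measure of \citet{lai} with Lemma~\ref{lem:trials}. Let $\E_\infty T\ge\E_\infty\Tc$ and $\mathcal D(T)<\infty$. Fix $\epsilon>0$, and put
\[
L=\big\lceil(1+\epsilon)\max\{\mathcal D(T),\sqrt b\}\big\rceil,\qquad p=\frac{\epsilon}{2(1+\epsilon)}.
\]
For every integer $s$, Markov's inequality gives $\P_s(T\le s+L\mid\cH_s)\ge2p$. If $s$ is good for the pre-change process and $b$ is large, Lemma~\ref{lem:lln}(a) gives $\P_s(\ell_{s+L,s}>(1+\epsilon)IL\mid\cH_s)\le p$. Changing measure, we obtain at every good $s$
\[
\P_\infty(T\le s+L\mid\cH_s)\ge p\,e^{-(1+\epsilon)IL}.
\]
Theorem~\ref{thm:lower} and Lemma~\ref{lem:trials} now yield
\[
(e^b-1)/\bar\lambda_0\le\E_\infty T\le CLp^{-1}e^{(1+\epsilon)IL}.
\]
Hence $\mathcal D(T)\ge(1-o(1))\,b/((1+\epsilon)^2I)$, uniformly in $T$. Letting $\epsilon\to0$ proves (ii). \qed

\end{document}
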